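# A Short Convergence Proof for the Nontangential Cutting Plane Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Lawphongpanich showed that the dual cutting plane algorithm remains convergent when each subproblem receives a single step of a descent method that is closed at nonoptimal points. The setting is a convex program over a compact convex set with a Slater point, and the conclusion is that a subsequence of the iterates tends to primal and dual optimal solutions. This paper gives a simpler proof under the same hypotheses. It consists of one chain of four inequalities and one passage to the limit. The same chain bounds the multipliers, justifies the stopping rule, and shows that every cluster point of the iterates is optimal.

**Keywords:** Cutting Plane Algorithm, Column Generation, Algorithmic Maps

## 1. Introduction

The problem of interest is

$$\text{P:}\qquad f^*=\min\ f(x)\quad\text{s.t.}\quad g(x)\le 0,\ \ x\in X.$$

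Here $X\subset R^n$ is compact, and $f$ and the components $g_1,\dots,g_m$ of $g$ are real-valued convex functions on $R^n$, hence continuous. Some $x_0\in X$ satisfies Slater's condition $g(x_0)<0$. Let $U=\{u\in R^m: u\ge0\}$, and write $\ell(x,u)=f(x)+ug(x)$, where $ug(x)$ is a dot product. The subproblem for $u\in U$ and the dual of P are

$$\text{S}[u]:\quad L(u)=\min_{x\in X}\ell(x,u),\qquad\qquad \text{D:}\quad L^*=\max_{u\in U}L(u).$$

Every $x$ feasible to P and every $v\in U$ satisfy $L(v)\le\ell(x,v)\le f(x)$. This is weak duality. It implies that a feasible pair $(y,u)$ with $L(u)=f(y)$ solves P and D.

The classical cutting plane algorithm for D, also known as generalized linear programming, obtains each cut by solving a subproblem exactly (see Dantzig [1963], Zangwill [1969], and Magnanti et al. [1976]). Fox [1972] and Lawphongpanich and Hearn [1991] allow approximate subproblem solutions, and Larsson et al. [2015] allow them in a general column generation scheme. The nontangential cutting plane algorithm (NCPA) of Lawphongpanich [2001] prescribes no accuracy at all. It takes one descent step from the current primal point. The main result of that report, its Theorem 2, is that NCPA nevertheless converges to optimal solutions along a subsequence. The proof given there is the only earlier one that I know.

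The proof below is a streamlining of that argument, and its ingredients are not new. The convexity estimates (1) and the contradiction drawn from closedness appear in Lawphongpanich [2001]. Bounding multipliers with a Slater point is classical (e.g., Zangwill [1969]). So is testing a late iterate against an earlier cut from the same convergent subsequence (e.g., Kelley [1960] and Topkis [1970]). The contribution is to arrange them in a single chain that passes through the primal value $f(y_k)$. The two ends of the chain have the same limit, and primal and dual optimality then follow together.

Section 2 states the algorithm and gives the complete proof. Section 3 compares the two proofs and records two consequences.

## 2. The Algorithm and Its Convergence

Let $\Gamma$ assign a nonempty subset of $X$ to each point of $X\times U$. The map is *closed* at $(y,u)$ if $x\in\Gamma(y,u)$ whenever $(y_j,u_j)\to(y,u)$, $x_j\to x$, and $x_j\in\Gamma(y_j,u_j)$ for all $j$. The two convergence conditions of Lawphongpanich [2001] are as follows.

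a) If $y$ does not solve S[$u$], then $\Gamma$ is closed at $(y,u)$.

b) Let $x\in\Gamma(y,u)$. Then $\ell(x,u)<\ell(y,u)$ if $y$ does not solve S[$u$], and $\ell(x,u)=\ell(y,u)$ if it does.

Given $x_0,\dots,x_{k-1}$, the master problem and its linear programming dual are

$$\text{M}[k]:\quad \max\ w\quad\text{s.t.}\quad w\le \ell(x_i,u)\ \ (0\le i<k),\quad u\ge0,$$

$$\text{DM}[k]:\quad \min\ \sum_{i<k}\pi_if(x_i)\quad\text{s.t.}\quad \sum_{i<k}\pi_ig(x_i)\le0,\quad \sum_{i<k}\pi_i=1,\quad \pi\ge0.$$

Problem M[$k$] is feasible, and its first constraint gives $w\le f(x_0)$. By the duality theorem of linear programming (e.g., Dantzig [1963]), a feasible linear program with bounded objective and its dual both have optimal solutions, and their optimal values agree.

**The nontangential cutting plane algorithm**

*Step 0:* Start from the Slater point $x_0$, with $k=1$.

*Step 1:* Compute optimal solutions $(w_k,u_k)$ of M[$k$] and $\pi^k$ of DM[$k$].

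*Step 2:* Form $y_k=\sum_{i<k}\pi_i^kx_i$ and choose $x_k\in\Gamma(y_k,u_k)$. Stop if $w_k=\ell(x_k,u_k)$. If not, increase $k$ by one and return to Step 1.

Step 2 is defined only when $y_k\in X$, a requirement left implicit in the original report. It is automatic when $X$ is convex. Convexity of $X$ plays no other role, so the results below cover every run in which Step 2 is defined.

Convexity of $f$ and $g$, together with the equality of the two optimal values, gives

$$g(y_k)\le\sum_{i<k}\pi_i^kg(x_i)\le0,\qquad f(y_k)\le\sum_{i<k}\pi_i^kf(x_i)=w_k. \tag{1}$$

Hence, whenever $0\le i<k$,

$$\boxed{\ \ell(x_k,u_k)\ \le\ \ell(y_k,u_k)\ \le\ f(y_k)\ \le\ w_k\ \le\ \ell(x_i,u_k).\ } \tag{2}$$

The first inequality is condition (b). The second holds because $u_k\ge0$ and $g(y_k)\le0$. The third is in (1), and the fourth is a constraint of M[$k$].

The stopping rule can be read directly from this chain.

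**Theorem 1:** Under the assumptions of Section 1 and condition (b), if NCPA stops at iteration $k$, then $y_k$ solves P and $u_k$ solves D.

**Proof:** Stopping makes the first three inequalities in (2) equalities. By (b), $y_k$ solves S[$u_k$], so $L(u_k)=\ell(y_k,u_k)=f(y_k)$. Since $y_k$ is feasible by (1), weak duality applies. ∎

The next result is the main theorem, and its proof does not use Theorem 1. Taking $K=\{1,2,\dots\}$ gives Theorem 2 of Lawphongpanich [2001].

**Theorem 2:** Let $X$ be compact, let $f$ and $g_1,\dots,g_m$ be convex on $R^n$, and let $x_0\in X$ satisfy $g(x_0)<0$. Suppose that $\Gamma$ satisfies (a) and (b) and that NCPA performs infinitely many iterations. Then every infinite set $K$ of iteration indices has an infinite subset $\Omega$ along which $y_k$ converges to a solution of P and $u_k$ converges to a solution of D.

**Proof:** Choose $\delta>0$ with $g_p(x_0)\le-\delta$ for every $p$. With $i=0$, (2) gives

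$$\min_{X}f\ \le\ f(y_k)\ \le\ \ell(x_0,u_k)\ \le\ f(x_0)-\delta\|u_k\|_1 ,$$

so $\{u_k\}$ is bounded. Hence $(x_k,y_k,u_k)$ converges along some infinite $\Omega\subseteq K$ to a point $(x,y,u)\in X\times X\times U$. By (1), $y$ is feasible to P.

In (2), let $k\to\infty$ in $\Omega$, with $i$ the element of $\Omega$ that immediately precedes $k$. Both $x_k$ and $x_i$ tend to $x$, so

$$\ell(x,u)\ \le\ \ell(y,u)\ \le\ f(y)\ \le\ \ell(x,u), \tag{3}$$

and equality holds throughout. If $y$ did not solve S[$u$], then (a) would give $x\in\Gamma(y,u)$, and (b) would make the first inequality in (3) strict. Therefore $L(u)=\ell(y,u)=f(y)$. By weak duality, $y$ solves P and $u$ solves D. ∎

## 3. Comparison and Consequences

**Comparison with the original proof**

The table lists the steps of the proof in Lawphongpanich [2001] and what replaces each of them.

| Task | Original proof | Present proof |
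|---|---|---|
| Bound the multipliers | Cited from Zangwill [1969] | Chain (2) with $i=0$ |
| Control $w_k$ | Show that it is monotone and bounded below by $L^*$ | Not needed |
| Compare $\ell(y_k,u_k)$ with $w_k$ | Complementary slackness and convexity of the Lagrangian | Contained in (2) |
| Pass to the limit | Three nested subsequences, with a limit taken along each | One subsequence and one limit |
| Conclude optimality | Show $L(u_\infty)=\lim w_k$, then repeat the argument of Theorem 1 | $L(u)=f(y)$ comes directly from (3) |

Beyond compactness and continuity, the only outside result used here is linear programming duality, on which Step 1 of the algorithm already relies. Strong duality for P and D is not assumed. The equality $f^*=L^*$ comes out of either proof in Section 2.

**Behavior of the whole sequence**

Under the hypotheses of Theorem 2, every cluster point of $\{y_k\}$ solves P and every cluster point of $\{u_k\}$ solves D. To see this, let $K$ index a subsequence converging to the cluster point. In addition, (2) and (3) show that $f(y_k)$ and $w_k$ tend to $f^*$ along $\Omega$. Since $K$ is arbitrary, both tend to $f^*$ along the full sequence.

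**Several descent steps**

The experiments in Lawphongpanich [2001] use several descent steps per iteration. To cover this case, modify Step 2 by choosing $z_k\in\Gamma(y_k,u_k)$ and then any $x_k\in X$ with $\ell(x_k,u_k)\le\ell(z_k,u_k)$. By (b), this permits any finite number of further applications of $\Gamma$, and the number may vary with $k$.

Both theorems remain true under the same hypotheses. The term $\ell(z_k,u_k)$ fits between the first two terms of (2). In Theorem 1, it then equals $\ell(y_k,u_k)$, and (b) applies to $z_k$. In Theorem 2, choose $\Omega$ so that $z_k$ also converges, say to $z$. The limiting chain forces $\ell(z,u)=\ell(y,u)=f(y)$, and the proof ends as before with $z$ in place of $x$.

## References

[1] Dantzig, G.B., *Linear Programming and Extensions*, Princeton University Press, Princeton, NJ, 1963.

[2] Fox, B.L., 'Précis: Stability of the dual cutting-plane algorithm for concave programming,' *Management Science*, 18 (1972), B357.

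[3] Kelley, J.E., Jr., 'The cutting-plane method for solving convex programs,' *Journal of the Society for Industrial and Applied Mathematics*, 8 (1960), 703-712.

[4] Larsson, T., Migdalas, A., Patriksson, M., 'A generic column generation principle: derivation and convergence analysis,' *Operational Research*, 15 (2015), 163-198.

[5] Lawphongpanich, S., 'A Nontangential Cutting Plane Algorithm,' Technical Report NPS-OR-01-008, Naval Postgraduate School, Monterey, CA, 2001.

[6] Lawphongpanich, S., Hearn, D.W., 'Cutting Plane Algorithms for Maximum Problems,' Technical Report NPSOR-92-008, Naval Postgraduate School, Monterey, CA, 1991.

[7] Magnanti, T.L., Shapiro, J.F., Wagner, M.H., 'Generalized linear programming solves the dual,' *Management Science*, 22 (1976), 1195-1203.

[8] Topkis, D.M., 'Cutting-plane methods without nested constraint sets,' *Operations Research*, 18 (1970), 404-413.

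[9] Zangwill, W.I., *Nonlinear Programming: A Unified Approach*, Prentice-Hall, Englewood Cliffs, NJ, 1969.
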